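# When Do In-context Demonstrations Reduce the Test Loss? Sharp Conditions at Every Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations can make a large language model (LLM) reason worse than it does zero-shot. Liu et al. (2025) model a demonstration as an upweighted training sample. They show that it helps, to first order in its weight, if a similarity–stability score is below $1/\kappa$, where $\kappa$ is the condition number of the pre-training Hessian. We replace their one-shot condition by a necessary and sufficient one. For any number of shots, we raise $1/\kappa$ to the optimal value $2\sqrt\kappa/(\kappa+1)$. We then remove the first-order approximation. For a smooth pre-training risk with quadratic growth, one explicit number $\delta$ determines, up to a universal constant, whether improvement is guaranteed. The exact test loss falls if $\delta\le1/14$, and it can rise if $\delta\ge200$. This holds for every weight, condition number and number of shots, without convexity. The result gives a selection rule with a provably safe rejection step.

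## 1 Introduction

In-context learning (ICL) is a standard way to improve the mathematical reasoning of LLMs, but its benefit is unreliable. Liu et al. (2025) observed that a single demonstration can break answers that were correct without it. Their main theorem says that a demonstration lowers the test loss when it is close enough to the test problem and its own loss gradient is small enough. Their selection method LMS3 is built on this theorem.

The theorem leaves three gaps. 1) It has no converse. 2) Its proof drops a Taylor remainder, so it covers only infinitesimal weights. 3) Its $k$-shot form adds up individual scores and cannot see demonstrations correcting one another. We therefore ask: *how far may demonstrations be from the test problem before they can hurt?*

We answer this within the same model. Our contributions are:

- **Exact first-order conditions.** We characterize when the similarity and stability of one demonstration guarantee a gain (Theorem 1). We also enlarge the $k$-shot threshold by a factor of at least $\sqrt\kappa$, to its optimal value (Theorem 2). No new assumption is needed.
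- **A characterization at every weight.** We bound the exact loss reduction (Theorem 3) and prove that the condition is optimal up to a universal constant in all parameters simultaneously (Theorem 4).
- **Joint selection.** Only the centroid of the keys must be within order $1/\sqrt\kappa$ of the query. We use this to select demonstrations as a set (Corollary 5).

## 2 Related Work

**In-context Learning.** Dai et al. (2023) interpret linear attention as a gradient update. Liu et al. (2025), the closest earlier work, combine this view with influence functions. We know of no later sharpening of their condition. Tong et al. (2026) bound the ICL loss through Lipschitz constants along paths to pre-training prompts. Their bound compares with the pre-training error, whereas we compare with zero-shot on the same query.

**Influence Functions.** The first-order formula is standard (Koh and Liang 2017). Errors of influence and Newton approximations are bounded by Koh et al. (2019), Rubinstein and Hopkins (2025) and Weiner et al. (2027), under Lipschitz conditions on the Hessian. Heo et al. (2026) add interactions within a group. These works estimate an effect from the Hessian and the test gradient. We certify its sign from scalar bounds on them, and we need no Lipschitz Hessian. The constants $(\kappa-1)/(\kappa+1)$ and $2\sqrt\kappa/(\kappa+1)$ come from the classical Wielandt and Kantorovich inequalities (Horn and Johnson 2013).

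**Test-time Training.** Sun et al. (2020) show that correlated gradients make one small step helpful for smooth convex losses. Khamis and Maalouf (2026) select fine-tuning data whose convex combination reconstructs the query. Section 4 uses the same geometric idea, and what we add there is the loss guarantee.

## 3 Theoretical Analysis

**Notations.** Let $h\in\mathbb R^d$ represent the test problem and $h_1,\dots,h_k$ the demonstrations. Their keys are $z_i=W_Kh_i$, with the query matrix absorbed into $W_K$. Their values are $v_i=W_Vh_i/\sqrt d\in\mathbb R^{d'}$. We write $\mathbb E$ for the average over $i=1,\dots,k$. Matrix norms and inner products are Frobenius.

**Analogy to Linear Optimization.** Linear attention outputs $\hat Wh+\sum_iv_iz_i^\top h$, where $\hat W=W_Vh(W_Kh)^\top/\sqrt d$. Liu et al. model this as retraining a linear map, and all our results concern their model.

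The matrix $\hat W$ minimizes an empirical pre-training risk $R$ over $n$ labeled samples, with positive definite Hessian $H$ at $\hat W$. The extreme eigenvalues of $H^{-1}$ are $\lambda_1$ and $\lambda_1/\kappa$. The loss $L:\mathbb R^{d'}\to\mathbb R$ has a $\mu$-Lipschitz gradient, and $\nabla L(\hat Wz_i)=v_i$. For a weight $\epsilon>0$, such as $1/n$, let

$$\hat W_\epsilon\in\operatorname*{argmin}_W\Big\{R(W)+\epsilon\sum_{i=1}^kL(Wz_i)\Big\},\qquad \mathrm{Gain}=L(\hat Wh)-L(\hat W_\epsilon h).$$

Put $g=\nabla L(\hat Wh)$ and assume $g,h\ne0$. Define the *key offsets* and *output offsets*

$$e_i=\frac{z_i-h}{\|h\|},\qquad p_i=\frac{\mu\hat W(z_i-h)}{\|g\|},$$

and set $s_i=\|e_i\|$, $r_i=\|p_i\|$ and $\nu_i=\|v_i\|/\|g\|$. Thus $s_i$ and $\nu_i$ are the similarity and stability scores of LMS3 in relative units. The condition in Theorems 1 and 2 of Liu et al. reads

$$\mathbb E[s_i\nu_i+\rho_i]<\frac1\kappa,\qquad\text{where }\ \rho_i=\frac{\mu\|\hat W\|\|h\|}{\|g\|}\,s_i\ \ge r_i. \tag{1}$$

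In proofs we divide inputs by $\|h\|$, multiply outputs by $\mu/\|g\|$, and multiply $L$ and $R$ by $\mu/\|g\|^2$. This preserves $e_i,p_i,\nu_i,\kappa$ and measures Gain in units of $\|g\|^2/\mu$. We may therefore assume

$$\|h\|=\|g\|=\mu=1,\qquad z_i=h+e_i,\qquad\|v_i-g\|\le r_i .$$

Let $G=gh^\top$ and $D=\mathbb E\,v_iz_i^\top$. As usual for influence functions, the first-order results presuppose $\hat W_\epsilon\to\hat W$ as $\epsilon\to0$. Stationarity then gives $\hat W_\epsilon=\hat W-k\epsilon H^{-1}D+o(\epsilon)$, so

$$\mathrm{Gain}=k\epsilon\,\mathcal I+o(\epsilon),\qquad\mathcal I=\langle G,H^{-1}D\rangle .$$

Liu et al. prove that (1) implies $\mathcal I>0$. Write $q=(\kappa-1)/(\kappa+1)$.

**Theorem 1.** *Let $k=1$. Fix $\kappa\ge1$, $s>0$, $\nu>0$ and $r\ge|1-\nu|$, the last inequality being forced by smoothness. Then $\mathcal I>0$ in every instance with these values if and only if*

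$$s<1\quad\text{and}\quad\sqrt{1-s^2}\;\frac{1+\nu^2-r^2}{2\nu}>\frac{\kappa-1}{\kappa+1}. \tag{2}$$

*The same statement holds with $\rho$ in place of $r$.*

Hence no better criterion can be built from $\kappa,s,\nu,\rho$. The proof uses the following lemma. Its inequality is a form of Wielandt's. We also need equality to be attained by the Hessian of an actual empirical risk.

**Lemma.** *Let $\bar\lambda=\lambda_1(\kappa+1)/(2\kappa)$. For all matrices $G,D$,*

$$\langle G,H^{-1}D\rangle\ge\bar\lambda\big(\langle G,D\rangle-q\|G\|\|D\|\big). \tag{3}$$

*If $d'\ge2$, equality holds for some weighted least-squares risk with the given $\hat W,\lambda_1,\kappa$.*

*Proof.* The operator norm of $H^{-1}-\bar\lambda I$ is $q\bar\lambda$, which gives (3).

For equality we may assume $\|G\|=\|D\|=1$. The quadratic form $x\mapsto\|Gx\|^2-\|Dx\|^2$ has trace zero, so it vanishes at some unit vector. Its restriction to the orthogonal complement again has trace zero. By induction it vanishes on an orthonormal basis $x_1,\dots,x_d$. Choose hyperplane reflections $S_j$ with $S_jDx_j=Gx_j$, and put

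$$R(W)=\tfrac12\sum_j\|B_j^{1/2}(W-\hat W)x_j\|^2, \tag{4}$$

where $B_j^{-1}=\bar\lambda(I-qS_j)$. The eigenvalues of $H^{-1}$ are $\bar\lambda(1\pm q)$, that is, $\lambda_1$ and $\lambda_1/\kappa$. Finally,

$$\langle G,H^{-1}D\rangle=\sum_j\langle Gx_j,B_j^{-1}Dx_j\rangle=\bar\lambda(\langle G,D\rangle-q).\qquad\Box$$

*Proof of Theorem 1.* Suppose (2) holds. Let $\alpha$ be the angle between $g$ and $v$, and $\beta$ the angle between $h$ and $z$. By (3),

$$\mathcal I\ge\bar\lambda\nu\|z\|(\cos\alpha\cos\beta-q).$$

The cosine rule gives

$$\cos\alpha\ge\frac{1+\nu^2-r^2}{2\nu},\qquad\cos\beta=\frac{1-s^2+\|z\|^2}{2\|z\|}\ge\sqrt{1-s^2}.$$

So $\mathcal I>0$. Since $r\le\rho$, the version with $\rho$ is also sufficient.

Suppose (2) fails. Choose $v$ with $\|v\|=\nu$ and $\|v-g\|=\min(r,1+\nu)$. If $s<1$, choose $z$ with $\|z-h\|=s$ and $\|z\|=\sqrt{1-s^2}$. If $s\ge1$, choose $z=(1\pm s)h$ with the sign that makes $\langle G,D\rangle\le0$. In both cases the right side of (3) is nonpositive.

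Write $v-g=cru$ with $u$ a unit vector and $c\in[0,1]$. Take

$$\hat W=\frac r{s^2}\,u(z-h)^\top,\qquad L(y)=\langle g,y\rangle+\frac c2\|y-\hat Wh\|^2 .$$

This loss has the required gradients and smoothness, and $\|p\|=\rho=r$. The Lemma supplies a risk with $\mathcal I\le0$. Appendix 1 realizes the instance by attention matrices. $\Box$

**Extension to $k$-shot setting.** We describe a set of demonstrations by four statistics:

$$\bar s=\|\mathbb Ee_i\|,\qquad\sigma=\max_{\|u\|=1}\big(\mathbb E\langle e_i,u\rangle^2\big)^{1/2},\qquad\bar r=\|\mathbb Ep_i\|,\qquad r=(\mathbb E\,r_i^2)^{1/2}.$$

They measure the centroid and spread of the two kinds of offset. We have $\bar s\le\sigma$ and $\bar r\le r$, with equality when $k=1$. Applying the definition of $\sigma$ to each row of a matrix $\Delta$ gives

$$(\mathbb E\|\Delta e_i\|^2)^{1/2}\le\sigma\|\Delta\|,\qquad(\mathbb E\|\Delta z_i\|^2)^{1/2}\le(1+\sigma)\|\Delta\|. \tag{5}$$

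**Theorem 2.** *We have $\mathcal I>0$ whenever*

$$\min\big\{\mathbb E[s_i\nu_i+r_i],\ \ \bar s+r(1+\sigma)\big\}<\frac{2\sqrt\kappa}{\kappa+1}. \tag{6}$$

*For every $k$ and $\kappa$, the right side cannot be increased.*

*Proof.* We have

$$D-G=\mathbb E[v_ie_i^\top+(v_i-g)h^\top]=g(\mathbb Ee_i)^\top+\mathbb E(v_i-g)z_i^\top .$$

The first expression has norm at most $\mathbb E[s_i\nu_i+r_i]$. Pairing the second with a unit matrix and using (5) gives

$$\|D-G\|\le\bar s+r(1+\sigma). \tag{7}$$

So (6) implies $\|D-G\|<\sqrt{1-q^2}$. As $\|G\|=1$, this yields $2\langle G,D\rangle>q^2+\|D\|^2\ge2q\|D\|$, and (3) applies. Instance 1 in Appendix 2 proves optimality. $\Box$

**Extension to arbitrary weights.** The Hessian at one point cannot control retraining with a finite weight, so we use a global form of the eigenvalue bounds.

**Assumption 1.** *For all $W$, $R(W)-R(\hat W)\ge\|W-\hat W\|^2/(2\lambda_1)$. Also, $\nabla R$ is $(\kappa/\lambda_1)$-Lipschitz.*

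From now on $\lambda_1$ and $\kappa$ denote these constants. For quadratic $R$ they can be taken to be the earlier ones. The assumption does not require convexity. Define the *effective weight* $\tau$ and two scales,

$$\tau=k\epsilon\mu\lambda_1\|h\|^2,\qquad K=\sqrt{\kappa+\tau},\qquad\Lambda=1+\kappa/\tau .$$

These are unchanged by our normalization. Set

$$\delta=\max\Big\{\bar sK,\quad\sigma\sqrt\tau,\quad\bar r\min(K,\Lambda),\quad r(1+\sigma)\min(K,\sqrt\Lambda)\Big\}. \tag{8}$$

**Theorem 3.** *Under Assumption 1, let $k\ge1$ and $\epsilon>0$ be arbitrary. If $\delta\le1/14$, then every minimizer $\hat W_\epsilon$ satisfies*

$$\mathrm{Gain}\ \ge\ (1-13\delta)\,\frac{\tau}{\kappa+\tau}\,\frac{\|g\|^2}{2\mu}\ >0. \tag{9}$$

*If $L$ and $R$ are convex, the third term of (8) may be omitted.*

*Proof.* Define $\ell(y)=L(\hat Wh+y)-L(\hat Wh)$ and

$$Q(\Delta)=\frac{R(\hat W+\Delta)-R(\hat W)}{k\epsilon},\qquad f(\Delta)=\mathbb E[\ell(p_i+\Delta z_i)-\ell(p_i)].$$

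The gradient of $Q$ is $(\kappa/\tau)$-Lipschitz, and

$$\frac{\|\Delta\|^2}{2\tau}\le Q(\Delta)\le\frac{\kappa\|\Delta\|^2}{2\tau},\qquad\|\nabla Q(\Delta)\|^2\le\frac{2\kappa}\tau Q(\Delta).$$

The last inequality follows by taking a gradient step of size $\tau/\kappa$ and using $Q\ge0$.

Now fix $\Delta=\hat W_\epsilon-\hat W$, which minimizes $Q+f$. Put $y=\Delta h$, so that $\mathrm{Gain}=-\ell(y)$. Let $t=\|\Delta\|$ and $N=(2Q(\Delta)+1/\Lambda)^{1/2}$. Since $K^2=\tau\Lambda$,

$$t\le\sqrt\tau N,\qquad\|\nabla Q(\Delta)\|\le\sqrt\Lambda N,\qquad1\le\sqrt\Lambda N,\qquad t\le KN^2. \tag{10}$$

Since $K,\Lambda\ge1$, definition (8) gives

$$\bar s\le\delta,\qquad r(1+\sigma)\le\delta,\qquad\sigma t\le\delta N,\qquad\sigma\le\delta\sqrt\Lambda. \tag{11}$$

*Step 1: the loss on the demonstrations falls.* By (7) and (11), $\langle G,D\rangle\ge1-2\delta$. Also,

$$\kappa/\tau+\mathbb E\langle z_i,h\rangle^2\le\Lambda+2\bar s+\sigma^2\le(1+\delta)^2\Lambda .$$

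For $\eta\ge0$, smoothness therefore gives

$$(Q+f)(-\eta G)\le-\eta(1-2\delta)+\tfrac12\eta^2(1+\delta)^2\Lambda .$$

Optimize $\eta$ and use $(1-2\delta)/(1+\delta)\ge1-3\delta$. Minimality of $\Delta$ yields $(Q+f)(\Delta)\le-(1-3\delta)^2/(2\Lambda)$. Hence

$$P:=\sqrt{-2f(\Delta)}\ \ge(1-3\delta)N. \tag{12}$$

*Step 2: the new test gradient is bounded.* Let $w=\nabla\ell(y)$ and $w_i=\nabla\ell(y+p_i+\Delta e_i)$. By (5), $(\mathbb E\|w_i-w\|^2)^{1/2}\le r+\sigma t$. Stationarity says $\mathbb E\,w_iz_i^\top=-\nabla Q(\Delta)$. Multiplying by $h$,

$$w\,(1+\langle\mathbb Ee_i,h\rangle)=-\nabla Q(\Delta)h-\mathbb E(w_i-w)\langle z_i,h\rangle .$$

Cauchy–Schwarz, (10) and (11) give

$$(1-\delta)\|w\|\le\sqrt\Lambda N+(r+\sigma t)(1+\sigma)\le(1+\delta)^2\sqrt\Lambda N .$$

As $\delta\le1/14$, we get $\|w\|\le\frac54\sqrt\Lambda N$.

*Step 3: transfer to the test problem.* Write $\ell(y)=f(\Delta)+E_1+E_2$, where

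$$E_1=\mathbb E[\ell(y+p_i)-\ell(y+p_i+\Delta e_i)],\qquad E_2=\mathbb E[\ell(y)-\ell(y+p_i)+\ell(p_i)-\ell(0)].$$

Expand $E_1$ at $y+p_i$, where the gradient is within $r_i$ of $w$. This gives

$$E_1\le\|w\|\bar st+r\sigma t+\tfrac12\sigma^2t^2\le\big(\tfrac54\delta+\tfrac12\delta^2\big)N^2+r\sigma t. \tag{13}$$

For $E_2$ we have two bounds:

$$E_2\le rt,\qquad E_2\le\bar r\|w-g\|+r^2. \tag{14}$$

The first follows from $E_2=\mathbb E\int_0^1\langle\nabla\ell(\zeta y)-\nabla\ell(p_i+\zeta y),y\rangle\,d\zeta$. The second follows by expanding at $y$ and at $0$.

If $\tau\le1$, then $K\le\sqrt\Lambda$, so

$$r\sigma t+E_2\le r(1+\sigma)KN^2\le\delta N^2 .$$

If $\tau>1$, then $r\le\delta/\sqrt\Lambda\le\delta N$. By (10) and Step 2,

$$\|w-g\|\le\min(t,\,1+\|w\|)\le\tfrac94\min(K,\Lambda)N^2,$$

so $r\sigma t+E_2\le(\frac94\delta+2\delta^2)N^2$.

In both cases, (12) and (13) give

$$\ell(y)\le\big[-\tfrac12(1-3\delta)^2+\tfrac72\delta+\tfrac52\delta^2\big]N^2\le-\tfrac12(1-13\delta)N^2 .$$

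Since $N^2\ge1/\Lambda=\tau/(\kappa+\tau)$, this proves (9).

*Step 4: the convex case.* The third term of (8) was used only for $\tau>1$. A convex function with 1-Lipschitz gradient satisfies

$$\ell(a)\ge\ell(b)+\langle\nabla\ell(b),a-b\rangle+\tfrac12\|\nabla\ell(a)-\nabla\ell(b)\|^2$$

(Nesterov 2004, Theorem 2.1.5). Take $a=p_i$ and $b=p_i+\Delta z_i$, average, and use stationarity:

$$\tfrac12P^2\ge\langle\nabla Q(\Delta),\Delta\rangle+\tfrac12\mathbb E\|w_i-v_i\|^2 .$$

The inner product is nonnegative because $Q$ is convex and minimal at $0$. Thus $\|w-g\|\le P+2r+\sigma t\le P+3\delta N$. With $\bar r\le r\le\delta N$, (13) and (14) give

$$\ell(y)\le-\tfrac12P^2+\delta NP+\big(\tfrac54\delta+\tfrac{11}2\delta^2\big)N^2 .$$

The right side decreases in $P$ on the range (12), so it is at most $(-\frac12+\frac{21}4\delta)N^2$. This implies (9). $\Box$

The size of the gain is also of the right order. For $z_i=h$, $\ell(y)=\langle g,y\rangle+\frac12\|y\|^2$ and $Q=\kappa\|\Delta\|^2/(2\tau)$, it equals $1/\Lambda-1/(2\Lambda^2)$, which is at most twice (9).

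**Theorem 4.** *Fix $k\ge1$, $\kappa\ge1$ and $\tau>0$. Fix numbers $0<\bar s\le\sigma$ and $0\le\bar r\le r$, with $\bar s=\sigma$ and $\bar r=r$ if $k=1$. Suppose (8) gives $\delta\ge200$. Then there is an instance with a quadratic risk and these $k,\kappa,\tau$ such that its four statistics are at most the given numbers and every minimizer has $\mathrm{Gain}<0$.*

The proof is in Appendix 2. Theorems 3 and 4 have two consequences.

First, the Taylor step behind (1) needs a bound on $\tau$, and a large $n$ is not enough. Instance 2, with constant signs, $s=1/(2\kappa)$ and $\tau>16\kappa^2$, satisfies (1) and increases the test loss. It can be realized with $\epsilon=1/n$ for arbitrarily large $n$.

Second, individual scores cannot characterize good sets. Suppose $\|h\|=1$, $\hat We=0$ and $2/\sqrt\kappa<\|e\|\le1/(14\sqrt\tau)$. The keys $h+e,\ h-e$ always help, by Theorem 3. The keys $h+e,\ h+e$ have the same similarity and stability scores and can hurt, by Instance 1.

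## 4 Centroid Selection: Method Design

The table summarizes the tolerated offsets for one demonstration, up to constants.

| Result | Weight | Key offset | Output offset | Converse |
|---|---|---|---|---|
| Liu et al. (2025) | infinitesimal | $1/\kappa$ | $1/\kappa$ | none |
| Theorems 1, 2 | infinitesimal | $1/\sqrt\kappa$ | $1/\sqrt\kappa$ | exact |
| Theorems 3, 4 | any | $\frac1{\sqrt{\kappa+\tau}}$ | $\max\{\frac1{\sqrt{\kappa+\tau}},\frac\tau{\kappa+\tau}\}$ | up to a constant |

With several demonstrations, the first and third terms of (8) can be reduced by cancellation. Given $k$, this suggests the following rule.

1. **Filter.** Choose $s_0,r_0$ with $s_0\sqrt\tau\le1/14$ and $r_0(1+s_0)\min(K,\sqrt\Lambda)\le1/14$. Keep the candidates with $s_i\le s_0$ and $r_i\le r_0$.
2. **Balance.** Put $\psi_i=(Ke_i,\ \min(K,\Lambda)p_i)$ and $S=0$. Repeat $k$ times: select a candidate minimizing $\|S+\psi_i\|$, allowing repeats, and add its $\psi_i$ to $S$.
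3. **Reject.** Answer zero-shot if no candidate survives or the selected set has $\delta>1/14$.

**Corollary 5.** *Under Assumption 1, this rule never increases the test loss. Suppose $h$ lies in the convex hull of the kept keys and every kept candidate has $\|\psi_i\|\le\sqrt k/14$. Then the rule accepts, and $\mathrm{Gain}\ge\|g\|^2/(28\mu\Lambda)$.*

*Proof.* The first claim follows from Theorem 3. For the second we use the classical greedy argument (Jones 1992). The vector $\psi_i$ is linear in $z_i-h$, so $0$ lies in the convex hull of the $\psi_i$. At each step some candidate therefore has $\langle S,\psi_i\rangle\le0$, and $\|S\|^2$ grows by at most $k/14^2$. At the end $\|S/k\|\le1/14$, which bounds the first and third terms of (8). The filter bounds the other two, and (9) applies. $\Box$

Like (1), the rule needs the scalars $\mu$ and $\|g\|$ and the curvature bounds of $R$. It needs neither the Hessian itself nor the direction of $g$.

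## 5 Conclusion and Future Work

We determined when demonstrations are guaranteed to reduce the test loss in the model of Liu et al. The first-order thresholds are exact, and the condition for arbitrary weights is optimal up to a universal constant, which we have not optimized. The link between attention and retraining remains a modeling assumption, and we report no experiments. Testing centroid selection on LLMs and treating multi-layer softmax attention are natural next steps.

## Appendix 1: Realizing the Instances

Each counterexample specifies $h$, the keys $z_i$, a loss, a matrix $\hat W=\mathbf a\mathbf b^\top$ of rank at most one, and a risk of the form (4) with $B_j\succ0$.

Pad the inputs with zeros until $d\ge k+1$, and give each new input coordinate the block $B_j=I/\lambda_1$. The new columns of $W$ stay at zero under retraining. Choose $h_1,\dots,h_k$ so that $h,h_1,\dots,h_k$ are linearly independent, and define

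$$W_Kh=\mathbf b,\qquad W_Kh_i=z_i,\qquad W_Vh=\sqrt d\,\mathbf a,\qquad W_Vh_i=\sqrt d\,\nabla L(\hat Wz_i).$$

All identities of the model now hold. The risk (4) is a weighted least-squares risk with labels $\hat Wx_j$. By repeating and rescaling samples, any positive multiple of it is an average over any $n\ge d$ samples. So every $\tau$ is compatible with $\epsilon=1/n$.

## Appendix 2: Proof of Theorem 4

**Setup.** Take $d=d'=2$ before padding, and $\mu=\|h\|=1$. Let $u_1,u_2$ be the standard basis of the output space, and put $a=\tau/\kappa$. We specify $Q$ and, up to an additive constant, $\ell$, as in the proof of Theorem 3. We must show that

$$\Gamma:=\ell(y)-\ell(0)>0,\qquad y=\Delta h,$$

at every minimizer $\Delta$ of $Q+f$. All objectives below are coercive, so minimizers exist.

Each $\ell$ has a 1-Lipschitz gradient and $\|\nabla\ell(0)\|\ge1$. Here we write $p_i=\hat We_i$, since division by $\|g\|\ge1$ only reduces the statistics. Except in Instance 1,

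$$Q(\Delta)=\frac{\|\Delta^\top u_1\|^2}{2a}+\frac{\|\Delta^\top u_2\|^2}{2\tau}.$$

When all keys are multiples of $h$, minimizers have the form $\Delta=yh^\top$, and $Q=y_1^2/(2a)+y_2^2/(2\tau)$.

We use two sign patterns $(\xi_i)_{i\le k}$. *Constant* signs all equal $1$. *Balanced* signs, for $k\ge2$, have $\lfloor k/2\rfloor$ entries equal to each of $\pm1$, and one zero if $k$ is odd. In both cases $\theta:=\mathbb E\xi_i^2\in[2/3,1]$.

For $u>0$, every minimizer $x$ of $x^2/(2u)-\sin x$ satisfies

$$\sin x\ge\max_{x'}\Big(x'-\frac{x'^2}2-\frac{x'^2}{2u}\Big)=\frac u{2(1+u)}\ge\frac{\min(1,u)}4, \tag{15}$$

because $\sin x'\ge x'-x'^2/2$.

Instances 4 and 6 are computed with $z_i=h$ and $p_i=\xi_ip$ for a fixed vector $p$. To realize them, take $z_i=(1+\eta\xi_i)h$ and $\hat W=ph^\top/\eta$. Their losses have bounded gradients, so the minimizers $\Delta$ stay bounded as $\eta\to0$, and all limit points minimize the objective at $\eta=0$. Hence $\Gamma>0$ persists for small $\eta\in(0,\bar s]$.

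**Instance 1: $\bar s>2\sqrt\kappa/(\kappa+1)$.** Let $\hat W=0$, $\ell(y)=y_1$, $M=\operatorname{diag}(a,\tau)$ and $Q(\Delta)=\frac12\operatorname{tr}(\Delta M^{-1}\Delta^\top)$. Take $h=(\sqrt\kappa,1)/\sqrt{\kappa+1}$, and let all keys equal $z=h-\bar sMh/\|Mh\|$. Then $\Delta=-u_1z^\top M$ and

$$\Gamma=\bar s\|Mh\|-h^\top Mh=\frac\tau{\sqrt\kappa}\Big(\bar s-\frac{2\sqrt\kappa}{\kappa+1}\Big)>0 .$$

Both expressions on the left of (6) equal $\bar s$, and $\Gamma$ is proportional to $\epsilon$. This also proves the optimality claim in Theorem 2.

**Instance 2: key offsets of size $s\le1$ with $s^2\tau>4$.** Use either sign pattern. For balanced signs with $k$ odd, replace two entries $(0,1)$ by $(-1,2)$, which keeps the mean zero. Let $\hat W=0$ and $z_i=(1+\xi_is)h$. Put $\gamma=1+s\,\mathbb E\xi_i\ge1$ and $\omega=\tau\gamma s$. Define

$$\ell(y)=y_2+\phi(y_2+\tau\gamma),\qquad\phi(x)=\begin{cases}\omega^2/4-x^2/2,&|x|\le\omega/2,\\ \frac12\max(\omega-|x|,0)^2,&|x|>\omega/2.\end{cases}$$

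Since $\omega\le\tau\gamma$, we have $\ell(0)=0$ and $\nabla\ell(0)=u_2$.

Without $\phi$, the unique minimizer is $y=-\tau\gamma u_2$. There the demonstrations evaluate $\phi$ at $-\xi_i\omega$, where it vanishes. As $\phi\ge0$, this point remains the unique minimizer, and

$$\Gamma=-\tau\gamma+\tau^2\gamma^2s^2/4>0 .$$

With constant signs, the key centroid and spread both equal $s$. With balanced signs, they are $0$ and at most $2s$.

**Instance 3: $k\ge2$, $\tau\le4$ and $\sigma\sqrt\tau\ge8$.** Use balanced signs, $\hat W=0$ and $z_i=h+\xi_i\sigma h^\perp$, where $h^\perp$ is a unit vector orthogonal to $h$. Let $\ell(y)=4\sin(y_2/4)+4\cos(y_2/4)$.

The first row of any minimizer is zero. With $x=(\Delta h^\perp)_2$, the objective is, up to a constant,

$$J=\frac{x^2+y_2^2}{2\tau}+c(x)\ell(y),\qquad c(x)=1-\theta+\theta\cos(\sigma x/4).$$

At $y=0$ and $x=4\pi/\sigma$ we get $J\le\pi^2/8-4/3<0$. Wherever $c(x)\ge0$,

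$$J\ge c(x)\big(y_2^2/8+4-\sqrt2|y_2|\big)\ge0 .$$

So $c(x)<0$ at any minimizer. For that $x$, the point $y_2=0$ is not stationary. Hence $c(x)\ell(y)<c(x)\ell(0)$, that is, $\Gamma>0$.

**Instance 4: output offsets of size $\pi$, or of size at most $18/m$, where $m=\min(K,\sqrt\Lambda)$.** Use either sign pattern, with

$$p_i=\xi_i\pi b\,u_2,\qquad\ell(y)=\beta y_1+b^2\sin(y_2/b).$$

Then $f=\beta y_1-(2\theta-1)b^2\sin(y_2/b)$, and $2\theta-1\ge1/3$. So $y_1=-a\beta$, and (15) gives

$$\Gamma\ge-a\beta^2+b^2\min(1,\tau)/12 .$$

This is positive for $(\beta,b)=(0,1)$, which has offsets of size $\pi$. It is also positive for $\beta=1$ and $b=4\sqrt{\max(1,\tau)/\kappa}$.

Note that $m^2=(\kappa+\tau)/\max(1,\tau)$. Using the first choice when $\tau\ge\kappa$ and the second otherwise gives $\pi b\le4\sqrt2\pi/m<18/m$.

**Instance 5: $k\ge2$, $\tau\le1$, $\sigma\sqrt\tau\le8$ and $r\sigma\sqrt\kappa\ge25$.** Use balanced signs, $z_i=(1-\xi_i\sigma)h$ and $\hat W=-(r/\sigma)u_2h^\top$, so that $p_i=\xi_iru_2$. Let $b=\theta r\sigma/2$ and $\ell(y)=y_1+by_2+y_2^2/2$. Then

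$$f=y_1-by_2+\tfrac12(1+\theta\sigma^2)y_2^2 .$$

Thus $y_1=-a$ and $y_2=b\tau/(1+\tau+\theta\sigma^2\tau)\ge b\tau/66$. Since $b^2\kappa\ge625/9>66$,

$$\Gamma\ge\tau\,(b^2/66-1/\kappa)>0 .$$

**Instance 6: $\bar r<\pi$ and $\bar r\min(K,\Lambda)\ge200$.** Put $b=\bar r/\pi<1$, so that $b\min(K,\Lambda)>63$. Then $\Lambda=1+1/a>63$, which gives $1/\Lambda>62a/63$. Hence

$$b>62a,\qquad b^2\tau>63^2/\Lambda>62^2a .$$

Use constant signs, $p_i=2bu_1$ and $\ell(y)=y_1+\sin(b-y_1)\sin y_2$. The Hessian eigenvalues of $\ell$ have absolute values $|\cos(b-y_1\pm y_2)|\le1$. We have

$$f=y_1-\sin(b+y_1)\sin y_2 .$$

Stationarity in $y_1$ gives $y_1\in[-2a,0]$. So $b\pm y_1\in[b/2,3b/2]$ and $\sin(b\pm y_1)\ge b/4$. Applying (15) to $y_2$ with $y_1$ fixed gives $\sin y_2\ge\frac14\min(1,b\tau/4)$. Therefore

$$\Gamma\ge-2a+\min(b/16,\ b^2\tau/64)>0 .$$

**Completion.** At least one term of (8) is at least $200$.

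- *First term.* If $\bar s\sqrt\kappa>2$, use Instance 1. Otherwise $\bar s\sqrt\tau\ge198$ and $\tau>4$. Use Instance 2 with constant signs and $s=\min(1,3/\sqrt\tau)\le\bar s$.
- *Second term.* For $k=1$ it is at most the first. For $k\ge2$, the weaker bound $\sigma\sqrt\tau\ge8$ suffices. Use Instance 3 if $\tau\le4$. Otherwise use Instance 2 with balanced signs and $s=\min(1,3/\sqrt\tau)$.
- *Third term.* If $\bar r\ge\pi$, use Instance 4 with constant signs and offsets of size $\pi$. Otherwise use Instance 6.
- *Fourth term, $k=1$.* If $\sigma=\bar s>2$, use Instance 1. Otherwise $rm>18$, and Instance 4 with constant signs applies.
- *Fourth term, $k\ge2$.* By the second case we may assume $\sigma\sqrt\tau<8$. If $\sigma\le8$, then $rm>18$, and Instance 4 with balanced signs applies. If $\sigma>8$, then $\tau<1$ and $m=K\le\sqrt{2\kappa}$. So $r\sigma\sqrt\kappa>25$, and Instance 5 applies.

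In each case the four statistics are within the given bounds and the test loss strictly increases. $\Box$
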